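# A short analysis of two classes of merit functions for the second-order cone complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen (Math Meth Oper Res 64:495–519, 2006) studied two classes of merit functions for the second-order cone complementarity problem. His analysis centres on the squared norm of the positive part of the Fischer–Burmeister function. We give a short, self-contained proof that this function is continuously differentiable and has the required sign properties. The proof uses a single gradient formula, valid at every point, and no estimates near the boundary of the cone. For the two classes built from this function, or from others with a suitable lower bound, one further inequality gives a global error bound for solvable, jointly strongly monotone problems, and bounded level sets for coercive, jointly monotone, strictly feasible problems. For the first class the level must lie below the supremum of the scalar penalty function. This restriction is necessary, and it is void when the penalty is unbounded.

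**Keywords** Error bound · Fischer–Burmeister function · Jordan product · Level set · Merit function · Second-order cone

**AMS subject classifications** 26B05 · 90C33

## 1 Introduction

Let $\mathcal K=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\}$ be the second-order cone, and let $F,G:\mathbb R^n\to\mathbb R^n$. The *second-order cone complementarity problem* (SOCCP) asks for $\zeta\in\mathbb R^n$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

With products of such cones, it covers the nonlinear complementarity problem and the optimality conditions of second-order cone programs. We work with one cone and return to products in Sect. 5.

A *merit function* is a nonnegative function whose zeros are exactly the solutions of (1). Those studied here involve the Jordan product and the Fischer–Burmeister function,

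$$x\circ y:=(\langle x,y\rangle,\ x_1y_2+y_1x_2),\qquad \phi(x,y):=(x^2+y^2)^{1/2}-x-y,$$

where $x^2=x\circ x$ and the square root is taken in $\mathcal K$. Write $x_+$ for the projection of $x$ onto $\mathcal K$. Following Luo and Tseng (1997) and Tseng (1998), Chen (2006) considered

$$f_{\rm LT}(\zeta):=\psi_0(\langle F(\zeta),G(\zeta)\rangle)+\psi(F(\zeta),G(\zeta)),$$

$$\widehat{f_{\rm LT}}(\zeta):=\tfrac12\|(F(\zeta)\circ G(\zeta))_+\|^2+\psi(F(\zeta),G(\zeta)).$$

Throughout, $\psi_0:\mathbb R\to\mathbb R_+$ vanishes on $(-\infty,0]$ and has $\psi_0'>0$ on $(0,\infty)$, and $\psi:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ satisfies

$$\psi(x,y)=0,\ \ \langle x,y\rangle\le0\iff x,y\in\mathcal K,\ \ \langle x,y\rangle=0. \tag{2}$$

The two examples of $\psi$ are

$$\psi_1(x,y):=\tfrac12\big(\|(-x)_+\|^2+\|(-y)_+\|^2\big),\qquad \psi_2(x,y):=\tfrac12\|\phi(x,y)_+\|^2 .$$

Chen's main result has two parts. The first and harder part (his Proposition 3.2) says that $\psi_2$ satisfies (2), is differentiable although $\phi$ is not, and has a gradient with the sign properties needed for descent. The second part (his Propositions 4.1–4.4) gives error bounds and bounded level sets under monotonicity assumptions. His proof of the first part runs through three cases, one of which has three subcases. It also relies on the differentiability of $\frac12\|\phi\|^2$ and other results from Chen and Tseng (2005) and Fukushima et al. (2002).

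There is a good deal of related work. Tseng (1998) treated the semidefinite case by inverting the Jordan multiplication by $(x^2+y^2)^{1/2}$ on a suitable subspace. Chen et al. (2008) showed that $\frac12\|\phi\|^2$ has a Lipschitz gradient, and Kong et al. (2007) and Pan and Chen (2009) did so for symmetric cones. Merit functions of Luo–Tseng type were studied further by Liu et al. (2006) and Chi et al. (2013). The differentiability proofs known to us all make a separate analysis at points where $x^2+y^2$ lies on the boundary of the cone.

Our proof needs no such analysis. Put $z=(x^2+y^2)^{1/2}$. We show that the equation $z\circ v=\phi(x,y)_+$ always has a solution $v$, and that

$$\nabla_x\psi_2=(x-z)\circ v,\qquad \nabla_y\psi_2=(y-z)\circ v .$$

The solution may be nonunique and need not vary continuously. Nevertheless the right-hand sides are continuous, as one sees in a line by using the solution at one point as an approximate solution at nearby points. It is therefore enough to check the formula where $\phi$ is smooth.

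The only tool is the inequality $\|x\circ v\|^2+\|y\circ v\|^2\le\|z\circ v\|^2$. It is due to Fukushima et al. (2002, Proposition 3.4), and we include a short proof. Our contribution is this route to Proposition 3.2, which also gives continuity of the gradient. The remaining arguments are those of Luo and Tseng (1997), Tseng (1998) and Chen (2006), condensed.

Two statements in Chen (2006) are false as printed, so we cannot reprove them in that form. His Proposition 4.3 needs the level to lie below $\sup\psi_0$ (Remark 4.1), and one of the two alternatives in his auxiliary Proposition 3.3(c) fails (Remark 3.1). We prove all his other propositions in full.

Norms are Euclidean, $e=(1,0,\dots,0)$, and $\nabla F$ is the transposed Jacobian of $F$. Given $x$ and $y$, we always write

$$z:=(x^2+y^2)^{1/2},\qquad \phi:=z-x-y,\qquad p:=\phi_+,$$

and we set $r(x,y):=\|(-x)_+\|+\|(-y)_+\|$.

## 2 Preliminaries

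Every $x\in\mathbb R^n$ has a spectral factorization $x=\lambda_1u^{(1)}+\lambda_2u^{(2)}$, where

$$\lambda_i=\lambda_i(x)=x_1+(-1)^i\|x_2\|,\qquad u^{(i)}=\tfrac12\big(1,(-1)^iu\big),$$

and $u$ is a unit vector with $x_2=\|x_2\|u$. (For $n=1$ take $u^{(1)}=0$ and $u^{(2)}=1$.) The $u^{(i)}$ are idempotents with product zero. We put $\det x:=x_1^2-\|x_2\|^2$.

The following textbook facts are all that we quote; see Faraut and Korányi (1994), Fukushima et al. (2002) and Rockafellar (1970).

**Property 2.1**

(a) *The product $\circ$ is bilinear and commutative with unit $e$, and $\langle x\circ y,v\rangle=\langle x,y\circ v\rangle$. The map $L_x:v\mapsto x\circ v$ is symmetric with least eigenvalue $\lambda_1(x)$. In particular, $x\in\mathcal K$ if and only if $L_x$ is positive semidefinite.*

(b) *We have $x_+=\sum_i\max\{0,\lambda_i\}u^{(i)}$. Hence $x_+=x\circ c$, where $c$ is the sum of those $u^{(i)}$ with $\lambda_i>0$.*

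(c) *Squares lie in $\mathcal K$, and each $w\in\mathcal K$ has a unique square root in $\mathcal K$. For $w\neq0$ it is $(s,w_2/(2s))$, where $s>0$ and $2s^2=w_1+\sqrt{\det w}$. The square root is continuous on $\mathcal K$ and smooth on $\operatorname{int}\mathcal K$, and it preserves the interior and the boundary of $\mathcal K$.*

(d) *The cone $\mathcal K$ is self-dual. Moreover $x=x_+-(-x)_+$, $\langle x,x_+\rangle=\|x_+\|^2$ and $\|x_+\|=\operatorname{dist}(x,-\mathcal K)$. The function $\frac12\|x_+\|^2$ is convex and continuously differentiable, with gradient $x_+$.*

**Lemma 2.1** *For all $x,y$ we have $\langle x,y\rangle\le\|(x\circ y)_+\|$. If $x,y\in\mathcal K$ and $\langle x,y\rangle=0$, then $x\circ y=0$.*

*Proof* Since $e\in\mathcal K$, we have $\langle x,y\rangle=\langle x\circ y,e\rangle\le\langle(x\circ y)_+,e\rangle\le\|(x\circ y)_+\|$. In the second assertion $\langle x_2,y_2\rangle=-x_1y_1$, so

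$$\|x_1y_2+y_1x_2\|^2=x_1^2\|y_2\|^2+y_1^2\|x_2\|^2-2x_1^2y_1^2\le0.\qquad\square$$

**Lemma 2.2** *For all $x,y,v\in\mathbb R^n$,*

$$\|x\circ v\|^2+\|y\circ v\|^2\le\|z\circ v\|^2. \tag{3}$$

*Proof* Put $a^2=x_1^2+y_1^2$ and $b^2=\|x_2\|^2+\|y_2\|^2$. The equation $z^2=x^2+y^2$ reads

$$z_1^2+\|z_2\|^2=a^2+b^2,\qquad z_1z_2=x_1x_2+y_1y_2 .$$

If $z_1=0$, then $x=y=z=0$, so assume $z_1>0$. By Cauchy–Schwarz,

$$(z_1^2-a^2)(\|z_2\|^2-a^2)=z_1^2\|z_2\|^2-a^2b^2\le0 .$$

Since $\|z_2\|\le z_1$, this forces $a^2\le z_1^2$.

Let $Q(\xi):=\|\xi\|^2\|v_2\|^2-\langle\xi,v_2\rangle^2$, a positive semidefinite quadratic form on $\mathbb R^{n-1}$. Expanding both sides shows that $\|w\circ v\|^2=\langle w^2,v^2\rangle-Q(w_2)$ for every $w$. Thus (3) is equivalent to $Q(z_2)\le Q(x_2)+Q(y_2)$. This follows from $a^2\le z_1^2$ and a second use of Cauchy–Schwarz:

$$z_1^2\,Q(z_2)=Q(x_1x_2+y_1y_2)\le a^2\big(Q(x_2)+Q(y_2)\big).\qquad\square$$

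The next lemma applies two familiar operator arguments to (3): the eigenvector proof that the square root is monotone, and the passage from majorization to range inclusion (Douglas 1966).

**Lemma 2.3** *Let $x,y\in\mathbb R^n$.*

(a) *Both $z-x$ and $z-y$ belong to $\mathcal K$.*

(b) *There is $v\in\mathbb R^n$ with $z\circ v=p$.*

*Proof* (a) If $z-x\notin\mathcal K$, then $(z-x)\circ w=-tw$ for some $t>0$ and $w\ne0$. As $\langle z\circ w,w\rangle\ge0$, we get $\|x\circ w\|^2=\|z\circ w+tw\|^2>\|z\circ w\|^2$, contrary to (3). The same argument applies to $y$.

(b) Since $L_z$ is symmetric, it suffices to show that $p$ is orthogonal to its kernel. If $z\circ w=0$, then (3) gives $x\circ w=y\circ w=0$, and so $\phi\circ w=0$. Writing $p=\phi\circ c$ as in Property 2.1(b), we obtain $\langle p,w\rangle=\langle c,\phi\circ w\rangle=0$. $\square$

Finally, $F$ and $G$ are called *jointly monotone* if, for some $\rho\ge0$,

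$$\langle F(\zeta)-F(\xi),G(\zeta)-G(\xi)\rangle\ge\rho\|\zeta-\xi\|^2\qquad\forall\zeta,\xi\in\mathbb R^n. \tag{4}$$

They are *jointly strongly monotone* if one can take $\rho>0$.

## 3 The two classes of merit functions

As in Tseng (1998) and Chen (2006), $\Psi_+$ denotes the set of differentiable $\psi\ge0$ that satisfy (2) and, at every $(x,y)$,

$$\langle\nabla_x\psi,\nabla_y\psi\rangle\ge0,\qquad \langle x,\nabla_x\psi\rangle+\langle y,\nabla_y\psi\rangle\ge0. \tag{5}$$

The subset $\Psi_{++}$ consists of those $\psi$ for which the first inequality is strict wherever $\psi>0$. In Sect. 4 we also use the lower bound

$$\psi(x,y)\ge\alpha\big(\|(-x)_+\|^2+\|(-y)_+\|^2\big)\quad\forall x,y,\qquad\text{for some }\alpha>0. \tag{6}$$

Note that (6) gives the forward implication in (2). Indeed, $\psi(x,y)=0$ then forces $x,y\in\mathcal K$, and hence $\langle x,y\rangle\ge0$.

**Proposition 3.1** *The function $\psi_1$ is convex and continuously differentiable, with $\nabla_x\psi_1=-(-x)_+$ and $\nabla_y\psi_1=-(-y)_+$. It satisfies (6) with $\alpha=\frac12$ and belongs to $\Psi_+$, and $\langle x,\nabla_x\psi_1\rangle+\langle y,\nabla_y\psi_1\rangle=2\psi_1$.*

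*Proof* Bound (6) holds by definition, and $\psi_1$ vanishes on $\mathcal K\times\mathcal K$, so (2) holds. The rest is Property 2.1(d). $\square$

We come to the central result.

**Proposition 3.2** *The function $\psi_2$ has the following properties.*

(a) *It satisfies (2), and it satisfies (6) with $\alpha=\frac14$.*

(b) *It is continuously differentiable on $\mathbb R^n\times\mathbb R^n$, and for any solution $v$ of $z\circ v=p$,*

$$\nabla_x\psi_2(x,y)=(x-z)\circ v,\qquad\nabla_y\psi_2(x,y)=(y-z)\circ v. \tag{7}$$

(c) *$\langle\nabla_x\psi_2,\nabla_y\psi_2\rangle\ge0$, with equality if and only if $\psi_2(x,y)=0$.*

(d) *$\langle x,\nabla_x\psi_2\rangle+\langle y,\nabla_y\psi_2\rangle=\|p\|^2$.*

(e) *It belongs to $\Psi_{++}$.*

*Proof* (a) Adding an element of $\mathcal K$ to a vector cannot decrease its distance from $-\mathcal K$. Since $\phi=-x+(z-y)$, Lemma 2.3(a) gives $\|p\|\ge\|(-x)_+\|$. Likewise $\|p\|\ge\|(-y)_+\|$. This proves (6), and with it the forward implication in (2).

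Conversely, let $x,y\in\mathcal K$ be orthogonal. Then $(x+y)^2=x^2+y^2$ by Lemma 2.1, so $z=x+y$ and $\phi=0$.

(b) At each $(x,y)$ choose $v$ by Lemma 2.3(b), and let

$$g(x,y):=(x\circ v-p,\ y\circ v-p)$$

be the pair of right-hand sides in (7). By (3), $g$ does not depend on the choice of $v$.

*The map $g$ is continuous.* Let $(x',y')\to(x,y)$, with associated vectors $z',p',v'$. Then $z'\to z$ and $p'\to p$. Applying (3) at $(x',y')$ to the vector $v'-v$, we find

$$\|x'\circ v'-x'\circ v\|\le\|z'\circ(v'-v)\|=\|p'-z'\circ v\|\longrightarrow\|p-z\circ v\|=0. \tag{8}$$

Hence $x'\circ v'\to x\circ v$, and in the same way $y'\circ v'\to y\circ v$.

*The map $g$ is the gradient of $\psi_2$ on a dense open set.* The polynomial $D(x,y):=\det(x^2+y^2)$ is not identically zero, so $\Omega:=\{D\neq0\}$ is open and dense. On $\Omega$ we have $x^2+y^2\in\operatorname{int}\mathcal K$, so $z$ is smooth there. Differentiating $z^2=x^2+y^2$ gives $z\circ dz=x\circ dx+y\circ dy$. As $\langle p,dz\rangle=\langle v,z\circ dz\rangle$, it follows that

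$$d\psi_2=\langle p,\,dz-dx-dy\rangle=\langle x\circ v-p,\,dx\rangle+\langle y\circ v-p,\,dy\rangle .$$

*The map $g$ is the gradient everywhere.* Let $\omega\in\Omega$ and $h\in\mathbb R^{2n}$. The polynomial $t\mapsto D(\omega+th)$ is nonzero at $t=0$, so it has finitely many zeros. Since $\psi_2$ and $g$ are continuous, we conclude that

$$\psi_2(\omega+h)-\psi_2(\omega)=\int_0^1\langle g(\omega+th),h\rangle\,dt .$$

Both sides are continuous in $\omega$, so the identity holds for all $\omega\in\mathbb R^{2n}$. Its right-hand side is $\langle g(\omega),h\rangle+o(\|h\|)$, which proves (b).

(c) We expand the inner product as in Chen (2006). By (7) and (3),

$$2\langle\nabla_x\psi_2,\nabla_y\psi_2\rangle=\|\phi\circ v\|^2+\big(\|z\circ v\|^2-\|x\circ v\|^2-\|y\circ v\|^2\big)\ge\|\phi\circ v\|^2 .$$

If the left-hand side is zero, then $\phi\circ v=0$, and therefore

$$2\psi_2=\langle\phi,p\rangle=\langle\phi,z\circ v\rangle=\langle z,\phi\circ v\rangle=0 .$$

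Conversely, if $\psi_2=0$, then $p=0$ and we may take $v=0$.

(d) Differentiate $\psi_2(tx,ty)=t^2\psi_2(x,y)$, valid for $t>0$, at $t=1$.

(e) This collects (a)–(d). $\square$

The three gradient formulas of Chen (2006) can be read off from (7).

- At the origin, $v=0$ gives $\nabla\psi_2=0$.
- If $x^2+y^2\in\operatorname{int}\mathcal K$, then $v=L_z^{-1}p$. Hence $\nabla_x\psi_2=(L_xL_z^{-1}-I)p$ and $\nabla_y\psi_2=(L_yL_z^{-1}-I)p$.
- Otherwise $z_1=\|z_2\|>0$, and $w=(z_1,-z_2)$ satisfies $z\circ w=0$. By (3), $x\circ w=y\circ w=0$, whose second components give $x=(x_1/z_1)z$ and $y=(y_1/z_1)z$. Then $z^2=x^2+y^2$ yields $x_1^2+y_1^2=z_1^2>0$, and (7) becomes

$$\nabla_x\psi_2=\Big(\frac{x_1}{\sqrt{x_1^2+y_1^2}}-1\Big)p,\qquad \nabla_y\psi_2=\Big(\frac{y_1}{\sqrt{x_1^2+y_1^2}}-1\Big)p .$$

For completeness we record the consequences for the two classes. From now on $x=F(\zeta)$ and $y=G(\zeta)$.

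**Proposition 3.3**

(a) *Both $f_{\rm LT}$ and $\widehat{f_{\rm LT}}$ are merit functions for (1).*

(b) *If $F,G,\psi,\psi_0$ are differentiable, then so are $f_{\rm LT}$ and $\widehat{f_{\rm LT}}$. Each has gradient $\nabla F(\zeta)A+\nabla G(\zeta)B$, where, with $\theta:=\psi_0'(\langle x,y\rangle)$,*

$$A=\theta y+\nabla_x\psi,\qquad B=\theta x+\nabla_y\psi\qquad\text{for }f_{\rm LT},$$

$$A=y\circ(x\circ y)_++\nabla_x\psi,\qquad B=x\circ(x\circ y)_++\nabla_y\psi\qquad\text{for }\widehat{f_{\rm LT}} .$$

(c) *Suppose in addition that $\psi\in\Psi_{++}$, that $\nabla G(\zeta)$ is invertible, and that $\nabla G(\zeta)^{-1}\nabla F(\zeta)$ is positive semidefinite. Let $d:=-(\nabla G(\zeta)^{-1})^{\rm T}(\theta y+\nabla_x\psi)$. If $f_{\rm LT}(\zeta)>0$, then $\langle d,\nabla f_{\rm LT}(\zeta)\rangle<0$.*

*Proof* Part (a) follows from (2) and Lemma 2.1, and (b) is the chain rule. For (c), note that $\theta>0$ if $\langle x,y\rangle>0$, and $\theta=0$ otherwise. By (5),

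$$-\langle d,\nabla f_{\rm LT}\rangle=\langle A,\nabla G^{-1}\nabla F\,A\rangle+\langle A,B\rangle\ge\theta^2\langle x,y\rangle+\langle\nabla_x\psi,\nabla_y\psi\rangle .$$

The last two terms are nonnegative. If $f_{\rm LT}(\zeta)>0$, then $\langle x,y\rangle>0$ or $\psi(x,y)>0$, so one of them is positive. $\square$

*Remark 3.1* Chen (2006, Proposition 3.3(c)) also asserts this conclusion for $\psi\in\Psi_+$ when $\nabla G^{-1}\nabla F$ is positive definite. That variant fails. Take $n=1$, $\psi=\psi_1$, $F(\zeta)=\zeta+2$ and $G(\zeta)=\zeta$. At $\zeta=-1$ we have $f_{\rm LT}=\frac12$ but $d=0$.

## 4 Error bounds and level sets

Both properties come from one inequality. Put

$$\psi_0^{-1}(s):=\sup\{t\ge0\mid\psi_0(t)\le s\}\qquad(s\ge0).$$

This is the ordinary inverse on the range of $\psi_0|_{[0,\infty)}$, and it is finite exactly when $s<\sup\psi_0$. The definitions and Lemma 2.1 give

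$$\max\{0,\langle x,y\rangle\}\le\psi_0^{-1}(f_{\rm LT}(\zeta)),\qquad \max\{0,\langle x,y\rangle\}\le\|(x\circ y)_+\|\le\sqrt{2\widehat{f_{\rm LT}}(\zeta)}. \tag{9}$$

**Lemma 4.1** *Assume (4). Fix $\bar\zeta$, and put $\bar x=F(\bar\zeta)$, $\bar y=G(\bar\zeta)$ and $M=\max\{1,\|\bar x\|,\|\bar y\|\}$. Then, for every $\zeta$,*

$$\rho\|\zeta-\bar\zeta\|^2+\langle x_+,\bar y\rangle+\langle\bar x,y_+\rangle\le\langle x,y\rangle+\langle\bar x,\bar y\rangle+M\,r(x,y). \tag{10}$$

*Proof* By (4), $\rho\|\zeta-\bar\zeta\|^2+\langle x,\bar y\rangle+\langle\bar x,y\rangle\le\langle x,y\rangle+\langle\bar x,\bar y\rangle$. Substitute $x=x_+-(-x)_+$ and $y=y_+-(-y)_+$ on the left, and apply Cauchy–Schwarz. $\square$

**Proposition 4.1** *Let $F$ and $G$ be jointly strongly monotone, let $\zeta^*$ solve (1), and let $\psi$ satisfy (6), as $\psi_1$ and $\psi_2$ do. Then there is $\tau>0$ such that, for all $\zeta$,*

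$$\tau\|\zeta-\zeta^*\|^2\le\max\{0,\langle x,y\rangle\}+r(x,y)\le\|(x\circ y)_+\|+r(x,y), \tag{11}$$

$$\tau\|\zeta-\zeta^*\|^2\le\psi_0^{-1}(f_{\rm LT}(\zeta))+\sqrt{2/\alpha}\;f_{\rm LT}(\zeta)^{1/2}, \tag{12}$$

$$\tau\|\zeta-\zeta^*\|^2\le\big(\sqrt2+\sqrt{2/\alpha}\,\big)\,\widehat{f_{\rm LT}}(\zeta)^{1/2}. \tag{13}$$

*Proof* Take $\bar\zeta=\zeta^*$ in (10). Then $\langle\bar x,\bar y\rangle=0$, and the inner products on the left are nonnegative. Together with (9), this gives (11) with $\tau=\rho/M$. By (6), $r\le\sqrt{2/\alpha}\,\psi^{1/2}$, and $\psi(x,y)$ is at most either merit function. So (12) and (13) follow from (9) and (11). $\square$

For level sets, Chen (2006) assumes only that $\psi(x^k,y^k)\to\infty$ whenever $\lambda_1(x^k)\to-\infty$ or $\lambda_1(y^k)\to-\infty$. By Property 2.1(b), $\|(-x)_+\|$ lies between $m/\sqrt2$ and $m$, where $m=\max\{0,-\lambda_1(x)\}$. Passing to subsequences, we see that his assumption is equivalent to

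$$r\text{ is bounded on each sublevel set of }\psi. \tag{14}$$

This follows from (6), so it holds for $\psi_1$ and $\psi_2$.

**Proposition 4.2** *Let $\psi$ satisfy (14). Let $F$ and $G$ be jointly monotone, with $\|F(\zeta)\|+\|G(\zeta)\|\to\infty$ as $\|\zeta\|\to\infty$. Suppose that $F(\bar\zeta),G(\bar\zeta)\in\operatorname{int}\mathcal K$ for some $\bar\zeta$.*

(a) *The set $\{\zeta\mid f_{\rm LT}(\zeta)\le\gamma\}$ is bounded for $0\le\gamma<\sup\psi_0$. In particular, it is bounded for all $\gamma\ge0$ if $\psi_0$ is unbounded.*

(b) *The set $\{\zeta\mid\widehat{f_{\rm LT}}(\zeta)\le\gamma\}$ is bounded for all $\gamma\ge0$.*

*Proof* On either set, $r(x,y)$ is bounded by (14), and $\langle x,y\rangle$ is bounded above by (9). Hence the right-hand side of (10) is bounded above. Since $x_+\in\mathcal K$,

$$\langle x_+,\bar y\rangle\ge(x_+)_1\,\lambda_1(\bar y)\ge\lambda_1(\bar y)\|x_+\|/\sqrt2,$$

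and likewise $\langle\bar x,y_+\rangle\ge\lambda_1(\bar x)\|y_+\|/\sqrt2$. Both $\lambda_1(\bar x)$ and $\lambda_1(\bar y)$ are positive, so $x_+$ and $y_+$ are bounded. As $r$ is bounded, so are $x=F(\zeta)$ and $y=G(\zeta)$, and hence so is $\zeta$. $\square$

*Remark 4.1* Chen (2006, Proposition 4.3) states (a) for all $\gamma\ge0$, and his proof tacitly uses $\psi_0(t)\to\infty$. This is true of his example $\psi_0(t)=\frac14\max\{0,t\}^4$, but it does not follow from the hypotheses.

The restriction in (a) cannot be relaxed. Let $\psi_0$ be bounded, say $\psi_0(t)=t^2/(1+t^2)$ for $t>0$. Take $F(\zeta)=G(\zeta)=\zeta$, and let $\psi$ be $\psi_1$ or $\psi_2$. All the hypotheses hold, with $\bar\zeta=e$. For $\zeta\in\mathcal K$ we have $\phi(\zeta,\zeta)=(\sqrt2-2)\zeta\in-\mathcal K$, so $\psi(\zeta,\zeta)=0$ for either choice. Thus $\{f_{\rm LT}\le\sup\psi_0\}$ contains all of $\mathcal K$.

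## 5 Final remarks

The differentiability of $\psi_2$ rests on (3) in two ways: it makes $z\circ v=p$ solvable, and it gives the estimate (8). The same proof applies with $p=\phi=\phi\circ e$ in place of $\phi_+$. It then gives the continuous differentiability of $\frac12\|\phi\|^2$, first proved by Chen and Tseng (2005).

For a product of $N$ second-order cones, all operations act blockwise and $\psi_1,\psi_2$ are sums over the blocks. Propositions 3.1 and 3.2 then follow by summation. In the remaining proofs, $\lambda_1$ is read as the least spectral value over all blocks. Lemma 2.1 becomes $\langle x,y\rangle\le\sqrt N\|(x\circ y)_+\|$, which changes only the constants.

We have not addressed the question, left open by Chen (2006), of a descent direction for $\widehat{f_{\rm LT}}$ analogous to that in Proposition 3.3(c).

## References

Chen J-S (2006) Two classes of merit functions for the second-order cone complementarity problem. Math Meth Oper Res 64:495–519

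Chen J-S, Sun D, Sun J (2008) The $SC^1$ property of the squared norm of the SOC Fischer–Burmeister function. Oper Res Lett 36:385–392

Chen J-S, Tseng P (2005) An unconstrained smooth minimization reformulation of the second-order cone complementarity problem. Math Program 104:293–327

Chi X, Wan Z, Hao Z (2013) A two-parametric class of merit functions for the second-order cone complementarity problem. J Appl Math 2013, Article ID 571927

Douglas RG (1966) On majorization, factorization, and range inclusion of operators on Hilbert space. Proc Amer Math Soc 17:413–415

Faraut J, Korányi A (1994) Analysis on symmetric cones. Oxford University Press, New York

Fukushima M, Luo Z-Q, Tseng P (2002) Smoothing functions for second-order cone complementarity problems. SIAM J Optim 12:436–460

Kong L, Tunçel L, Xiu N (2007) The Fischer–Burmeister complementarity function on Euclidean Jordan algebras. Research Report CORR 2007-17, University of Waterloo

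Liu Y-J, Zhang L-W, Wang Y-H (2006) Some properties of a class of merit functions for symmetric cone complementarity problems. Asia-Pacific J Oper Res 23:473–495

Luo Z-Q, Tseng P (1997) A new class of merit functions for the nonlinear complementarity problem. In: Ferris MC, Pang J-S (eds) Complementarity and variational problems: state of the art. SIAM, Philadelphia, pp 204–225

Pan S, Chen J-S (2009) A one-parametric class of merit functions for the symmetric cone complementarity problem. J Math Anal Appl 355:195–215

Rockafellar RT (1970) Convex analysis. Princeton University Press, Princeton

Tseng P (1998) Merit functions for semi-definite complementarity problems. Math Program 83:159–185
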